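# Star frequencies bound motif frequencies in networks with fixed degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the bipartite expected degree distribution (B-EDD) model, the probability of a motif is an explicit function of star probabilities, and Ouadah, Latouche and Robin use this formula in place of resampling. We ask how it compares with the value that degree-preserving resampling returns, namely the mean over all networks with the observed degrees. We prove that the formula is an upper bound for every motif, up to a factor $1+O(\Delta/M)$, where $\Delta$ is the sum of the largest degrees on the two sides and $M$ is the number of edges. The only assumption is that $\Delta/M$ is small: the network may be dense, heavy-tailed or both. We then give a necessary and sufficient condition on the degrees for asymptotic equality. We also show that the mean degree assortativity is nonpositive for every bipartite degree sequence. The upper bound extends to non-bipartite graphs.

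## 1 Introduction

A motif is declared frequent or rare in a network by comparison with a null model. The classical choice (Milo et al., 2002) keeps every degree at its observed value and draws the network uniformly under this constraint. We call it the fixed degree model. Its mean motif counts have no general closed form, so they are estimated by resampling, for instance with the Curveball algorithm (Verhelst, 2008; Strona et al., 2014).

Ouadah, Latouche and Robin (2021) avoid resampling by working under the B-EDD model. There, two nodes are connected with probability $\rho g(U_i)h(V_j)$, the latent variables being uniform. They show that every motif probability is a product of star probabilities divided by a power of the density. Their test compares the frequency $F_s$ of a motif $s$ with the value $\overline F_s$ that this formula gives from the observed stars.

Star counts depend only on the degrees. Hence $\overline F_s$ and the fixed degree mean of $F_s$ are two predictions made from exactly the same information. This raises two questions. Is one prediction always the larger? For which degrees do they agree?

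Earlier work gives answers in restricted ranges. Switching arguments, which go back to McKay (1981), estimate the probability of a motif at each position. The sharpest versions are due to Gao and Ohapkin (2023) and to Larkin, McKay and Tian (2025). Let $k_{\max}$ and $\ell_{\max}$ be the largest top and bottom degrees. Summed over positions, Corollary 5.5 of the latter paper gives $\mathbb EF_s\le(1+o(1))\overline F_s$ when the $\ell_{\max}$ largest top degrees and the $k_{\max}$ largest bottom degrees add up to $o(M)$. This excludes every network of non-vanishing density.

For dense graphs, precise formulas are known for nearly regular degrees (Greenhill and McKay, 2009; Greenhill, Isaev and McKay, 2021). For more general degrees, the graph is approximated by an implicitly defined maximum entropy model (Barvinok, 2010; Chatterjee, Diaconis and Sly, 2011; Mehrdad, 2026). To our knowledge, the sign of $\mathbb EF_s-\overline F_s$ has not been studied there.

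We answer both questions under the single assumption that no node carries a non-vanishing fraction of the edges. The star formula is always asymptotically the larger prediction (Theorem 1), and three explicit conditions on the degrees characterize agreement (Theorem 2). In particular, in a dense network with unequal degrees on both sides, degree-preserving randomization leaves *every* connected non-star motif under-represented with respect to B-EDD.

Section 2 introduces the model and an exact formula for its degree correlations. Section 3 compares the two predictions. The proofs are gathered in Section 4.

## 2 Motifs in the fixed degree model

### 2.1 Fixed degree model

Let $k_1,\dots,k_m$ and $\ell_1,\dots,\ell_n$ be the top and bottom degrees of a bipartite network. Throughout, $G$ is uniform among the $m\times n$ binary matrices with these row and column sums. We identify top nodes with rows and bottom nodes with columns. We write
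$$M=\sum_ik_i,\qquad \Delta=k_{\max}+\ell_{\max},\qquad P_{ij}=\mathbb EG_{ij},$$
and $(x)_d=x(x-1)\cdots(x-d+1)$. The set of neighbours of a node $x$ is $N(x)$.

### 2.2 Motif counts and the star formula

**Motif counts.** A motif $s$ is a bipartite graph without isolated nodes, not necessarily connected. It has $p_s$ top nodes $u$ with degrees $d_u$, $q_s$ bottom nodes $v$ with degrees $e_v$, and $d_+$ edges. An *embedding* of $s$ is an injective map into the nodes of $G$ that preserves sides and sends edges to edges. Let $X_s$ be the number of embeddings. The frequency of $s$ is $F_s=X_s/((m)_{p_s}(n)_{q_s})$.

**Star formula.** The top star with $d$ leaves has $S_d=\sum_i(k_i)_d$ embeddings, and the bottom star with $e$ leaves has $T_e=\sum_j(\ell_j)_e$. Let $\Gamma_d$ and $\Lambda_e$ be their frequencies, and let $F_1=M/(mn)$. The estimator of Ouadah et al. and its unnormalized version are
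$$\overline F_s=\frac{\prod_u\Gamma_{d_u}\prod_v\Lambda_{e_v}}{F_1^{d_+}},\qquad B_s=\frac{\prod_uS_{d_u}\prod_vT_{e_v}}{M^{d_+}}.$$
Neither is random. We assume $B_s>0$, since $X_s=0$ otherwise. As $1/m+1/n\le\Delta/M$, for fixed $s$ we have
$$\frac{F_s}{\overline F_s}=\frac{X_s}{B_s}\cdot\frac{m^{p_s}n^{q_s}}{(m)_{p_s}(n)_{q_s}}\prod_u\frac{(n)_{d_u}}{n^{d_u}}\prod_v\frac{(m)_{e_v}}{m^{e_v}}=\frac{X_s}{B_s}\bigl(1+O(\Delta/M)\bigr).\tag{1}$$
Isolated nodes affect neither $X_s$ nor $B_s$, so we discard them when working with these quantities.

**Star centres.** Put $\mu_d(i)=(k_i)_d/S_d$ and $\nu_e(j)=(\ell_j)_e/T_e$. These are the laws of the centre of a uniformly chosen star. In particular, $\mu_1$ and $\nu_1$ are the laws of the ends of a uniform edge. The densities of $\mu_d$ and $\nu_e$ with respect to $\mu_1$ and $\nu_1$ are the functions of the degree
$$a(k)=M(k-1)_{d-1}/S_d,\qquad b(\ell)=M(\ell-1)_{e-1}/T_e.\tag{2}$$
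They are nondecreasing, so degrees are stochastically larger under $\mu_d,\nu_e$ than under $\mu_1,\nu_1$. For a function $f$ of the degree, we write $f_i=f(k_i)$ and $\mu_d(f)=\sum_i\mu_d(i)f_i$. A tilde marks the corresponding object for columns.

### 2.3 Degree correlations

The mean covariance between functions $f$ and $\tilde f$ of the degrees at the two ends of a uniform edge is $-\mathcal D(f,\tilde f)$, where
$$\mathcal D(f,\tilde f)=\mu_1(f)\nu_1(\tilde f)-\frac1M\sum_{i,j}P_{ij}f_i\tilde f_j.$$
Let $\sigma_{ii'}$ be the number of columns in which rows $i$ and $i'$ differ, and define $\tilde\sigma_{jj'}$ likewise. Let $\mathcal T$ be the event that the block $\{i,i'\}\times\{j,j'\}$ contains exactly three ones.

**Proposition 1.** *For every degree sequence,*
$$\mathcal D(f,\tilde f)=\frac1{M^2}\sum_{i<i'}\sum_{j<j'}\mathbb E\left[\frac{\mathbf 1_{\mathcal T}}{\sigma_{ii'}\tilde\sigma_{jj'}}\right](k_i-k_{i'})(f_i-f_{i'})(\ell_j-\ell_{j'})(\tilde f_j-\tilde f_{j'}),\tag{3}$$
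*where the ratio is zero outside $\mathcal T$. In particular, $\mathcal D(f,\tilde f)\ge0$ when $f$ and $\tilde f$ are nondecreasing.*

**Remark 1.** The Pearson degree assortativity, whenever it is defined, therefore has nonpositive mean, because its denominator is not random. This "structural disassortativity" was predicted from approximate calculations (Park and Newman, 2003; Johnson et al., 2010). In the bipartite case it holds exactly, at every size.

**Remark 2.** Let $s$ be a double star, that is, an edge whose ends have degrees $d$ and $e$, all other nodes being leaves. Then $X_s=\sum_{i,j}G_{ij}(k_i-1)_{d-1}(\ell_j-1)_{e-1}$, so
$$\mathbb EX_s/B_s=1-\mathcal D(a,b)\le1.\tag{4}$$

## 3 Comparison of the two null models

### 3.1 Upper bound

We also need weighted counts. Attach to each node of $s$ a nonnegative nondecreasing function $w_u$ or $w_v$ of the degree. Let $X_s^w$ count each embedding $\psi$ with weight $\prod_uw_u(k_{\psi(u)})\prod_vw_v(\ell_{\psi(v)})$.

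**Theorem 1.** *For every motif $s$ and every degree sequence with $3d_+\Delta<M$,*
$$\mathbb EX_s\le\left(1-\frac{3d_+\Delta}{M}\right)^{-d_+}B_s.$$
*The same bound holds for $\mathbb EX_s^w$ after multiplication by $\prod_u\mu_{d_u}(w_u)\prod_v\nu_{e_v}(w_v)$. In particular, for fixed $s$ and $\Delta/M\to0$,*
$$\mathbb EF_s\le\bigl(1+O(\Delta/M)\bigr)\overline F_s.$$

The proof rests on one operation. To *cut* an edge $uv$ of a motif $t$, replace it with two pendant edges $uv'$ and $u'v$, where $u'$ and $v'$ are new leaves of weight 1. The resulting motif $t'$ satisfies $B_{t'}=MB_t$. The next lemma says that the mean count grows by at least nearly the same factor. Cutting every edge leaves only stars, whose counts are known.

**Lemma 1.** *For every degree sequence,*
$$\mathbb EX^w_{t'}\ge\bigl(M-(p_t+e_v)k_{\max}-(q_t+d_u)\ell_{\max}\bigr)\,\mathbb EX^w_t.$$

**Remark 3.** The order of the error is optimal. For the four-cycle in the complete bipartite graph $K_{m,n}$,
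$$X_s/B_s=\frac{mn}{(m-1)(n-1)}\ge1+\Delta/M.$$
The condition $\Delta/M\to0$ holds automatically when the mean degrees on both sides tend to infinity.

**Remark 4.** The bound fails position by position. Add one pendant top node to $K_{n,n}$. The result is the only network with its degrees, so the pendant edge has probability 1, whereas $k_i\ell_j/M\sim1/n$ for this edge.

### 3.2 Asymptotic equality

**Asymptotic framework.** We fix a connected non-star motif $s$ and consider degree sequences with $\Delta/M\to0$. A node of $s$ is *inner* if its degree is at least 2, and an edge is inner if both its ends are. For the inner nodes, draw independent $I_u\sim\mu_{d_u}$ and $J_v\sim\nu_{e_v}$, and set
$$\Theta_{uv}=k_{I_u}\ell_{J_v}/M.$$
This is the connection probability that the product form assigns to a typical position of the edge $uv$. We write $\|\cdot\|$ for the total variation distance.

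**Theorem 2.** *We have $\mathbb EF_s/\overline F_s\to1$ if and only if the following three conditions hold.*

- **(C1)** *With probability tending to 1, the nodes $I_u$ and $J_v$ are all distinct.*
- **(C2)** *For every inner edge $uv$, $(\Theta_{uv}-1)_+\to0$ in probability.*
- **(C3)** *For every inner edge $uv$,*
$$\|\mu_{d_u}-\mu_1\|\cdot\|\nu_{e_v}-\nu_1\|\cdot\mathbb E\min(1,\Theta_{uv})\to0.$$

*Otherwise, $\liminf\mathbb EF_s/\overline F_s<1$.*

Condition (C1) says that two nodes of the motif do not compete for the same hub. Condition (C2) says that the product form yields valid probabilities. Condition (C3) says that each inner edge sees nearly constant top degrees, nearly constant bottom degrees, or a sparse network.

*Sketch of proof.* For necessity, cutting reduces $s$ to a double star, whose deficit is the sum of nonnegative terms (3). For sufficiency, we undo the cuts one at a time and show that each is asymptotically exact.

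For degree profiles of B-EDD type, the criterion takes a simple form.

**Corollary 1.** *Let $\rho=M/(mn)\to\rho_\infty$, with $m\rho\to\infty$ and $n\rho\to\infty$. Suppose that the ratios $k_i/(n\rho)$ and $\ell_j/(m\rho)$ are uniformly bounded. Suppose also that their empirical laws converge to those of $g(U)$ and $h(V)$, where $U,V$ are uniform on $[0,1]$ and $g,h>0$ almost everywhere.*

*If $\rho_\infty=0$, or if $g$ or $h$ is constant, then $\mathbb EF_s/\overline F_s\to1$ for every connected non-star motif. In all other cases, $\limsup\mathbb EF_s/\overline F_s<1$ for every such motif.*

**Illustration.** The perfectly nested network $G_{ij}=\mathbf 1\{i+j\le n+1\}$, with $m=n$, is the only network with its degrees. Integration over the triangle $x+y\le1$ gives the following limits. Motifs are numbered as in Ouadah et al.

| motif | $F_s$ | $\overline F_s$ | ratio |
|---|---|---|---|
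| 5 (path with three edges) | 5/24 | 2/9 | 15/16 |
| 6 (four-cycle) | 1/6 | 16/81 | 27/32 |
| 16 ($K_{2,3}$) | 1/10 | 4/27 | 27/40 |

**Remark 5.** The two signs of $F_s-\overline F_s$ should be read differently. A relative excess over $\overline F_s$ that is large compared with $\Delta/M$ is also an excess over the resampling mean. A deficit may be caused by the degrees alone. This statement concerns means; we do not study fluctuations.

### 3.3 Non-bipartite graphs

**Theorem 3.** *Let $G$ be uniform among the simple graphs with degrees $(k_i)$. Put $M=\sum_ik_i$ and $S_d=\sum_i(k_i)_d$. Let $s$ be any graph with $d_+$ edges and positive degrees $(d_u)$. If $9d_+k_{\max}<M$, the number of embeddings of $s$ satisfies*
$$\mathbb EX_s\le\frac{\prod_uS_{d_u}}{(M-9d_+k_{\max})^{d_+}}.$$

For fixed $s$, this gives $\mathbb EX_s\le(1+o(1))M^{-d_+}\prod_uS_{d_u}$ as soon as $k_{\max}=o(M)$. Corollary 5 of Gao and Ohapkin (2023) gives this conclusion when the *sum of the $k_{\max}$ largest degrees* is $o(M)$.

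## 4 Proofs

### 4.1 Definitions and technical lemmas

A column is *private* for rows $i,i'$ if exactly one of them has a one there. That row *owns* the column. The first lemma is the observation behind the Curveball algorithm. Each lemma also holds with rows and columns exchanged.

**Lemma 2.** *Given all rows except $i$ and $i'$, the set of private columns is determined. Row $i$ owns a uniform subset of them, of size $(\sigma_{ii'}+k_i-k_{i'})/2$. If $k_{i'}\le k_i$ and the event $\mathcal E$ depends only on the other rows, then*
$$\mathbb P(\mathcal E,\,G_{i'j}=1,\,G_{ij}=0)\le\frac{k_{i'}}{k_i}\,\mathbb P(\mathcal E,\,G_{ij}=1,\,G_{i'j}=0).\tag{5}$$
*In particular, $P_{ij}$ is a nondecreasing function of $k_i$ and of $\ell_j$.*

*Proof.* The other rows determine $G_{ij}+G_{i'j}$ for every $j$. Any division of the private columns with the correct sizes completes the matrix. If the two rows have $c$ common neighbours, these sizes are $k_i-c$ and $k_{i'}-c$, and $k_{i'}-c\le(k_{i'}/k_i)(k_i-c)$. ∎

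The next lemma resamples two rows and two columns together. Fix a block $\{i,i'\}\times\{j,j'\}$ and put
$$A=G_{ij}G_{i'j'}-G_{ij'}G_{i'j}.$$
Let $\mathcal F$ be generated by the entries that lie in neither these rows nor these columns. It determines the private columns and private rows outside the block, as well as the number of ones in the block. Thus $\mathcal T\in\mathcal F$.

On $\mathcal T$, exactly one row and one column of the block are *full*, meaning that they have two ones in the block. Set $\chi=1$ if the full row is $i$, and $\chi=-1$ otherwise. Set $\tilde\chi=1$ if the full column is $j$, and $\tilde\chi=-1$ otherwise. The two rows share $\sigma=\sigma_{ii'}$ *tokens*: the $\sigma-1$ private columns outside the block, and one token held by the full row. Column tokens are defined in the same way.

**Lemma 3.** *(i) Outside $\mathcal T$, $\mathbb E[A\Phi\mid\mathcal F]=0$ for every function $\Phi$ of the entries outside the block.*

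*(ii) On $\mathcal T$, $A=-\chi\tilde\chi$. Given $\mathcal F$, the row tokens and the column tokens are distributed independently. Row $i$ holds a uniform subset of $\kappa_i=(\sigma+k_i-k_{i'})/2$ row tokens, and likewise for the columns.*

*(iii) Consequently,*
$$\mathbb EA=-(k_i-k_{i'})(\ell_j-\ell_{j'})\,\mathbb E\bigl[\mathbf 1_{\mathcal T}/(\sigma_{ii'}\tilde\sigma_{jj'})\bigr].$$

*Proof.* Outside $\mathcal T$, $A$ is nonzero only when the block is a permutation matrix. Exchanging the two permutation matrices preserves the degrees and $\Phi$, and changes the sign of $A$. This proves (i).

On $\mathcal T$, the four possible blocks correspond to the four values of $(\chi,\tilde\chi)$, and $A=-\chi\tilde\chi$ by inspection. Given $\mathcal F$, a matrix is specified by the holders of all the tokens. The degrees of the nodes other than $i,i',j,j'$ are then automatically correct. The degrees of $i,i'$ are correct exactly when $i$ holds $\kappa_i$ row tokens. The degrees of $j,j'$ impose the analogous condition on the column tokens alone. The admissible configurations thus form a Cartesian product, which proves (ii).

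Finally, $\mathbb E[\chi\mid\mathcal F]=(k_i-k_{i'})/\sigma$ on $\mathcal T$, and similarly for $\tilde\chi$. This gives (iii). ∎

The last lemma is a standard use of stable polynomials, that is, polynomials with no zero whose coordinates all have positive imaginary part. We use two published facts.

- Elementary symmetric polynomials are stable. Products, partial derivatives, positive rescaling of variables and extraction of the multi-affine part preserve stability, unless the result is zero (Choe et al., 2004; Borcea and Brändén, 2009).
- Binary random variables with a stable generating polynomial are negatively associated: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance (Borcea, Brändén and Liggett, 2009, Theorem 4.9).

**Lemma 4.** *The entries of any one row of $G$ are negatively associated. In particular, any sum of entries of row $i$ has variance at most $k_i$.*

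*Proof.* Let $Q(z_1,\dots,z_n)$ be the product, over the rows $x\ne i$, of the elementary symmetric polynomials of degree $k_x$. The probability that $N(i)=S$ is proportional to the coefficient of $\prod_jz_j^{\ell_j-\mathbf 1\{j\in S\}}$ in $Q$.

Apply $\prod_j\partial_j^{\ell_j-1}$ to $Q$, take the multi-affine part, and replace $z_j$ by $z_j/\ell_j$. The result is a positive multiple of $\mathbb E\prod_jz_j^{1-G_{ij}}$, which is therefore stable. Negative association is preserved when all coordinates are complemented. ∎

### 4.2 Proof of Proposition 1

For every matrix $G$, expanding the right-hand side below shows that
$$M\sum_{i,j}G_{ij}f_i\tilde f_j-\sum_ik_if_i\sum_j\ell_j\tilde f_j=\sum_{i<i'}\sum_{j<j'}A\,(f_i-f_{i'})(\tilde f_j-\tilde f_{j'}).$$
Take expectations and apply Lemma 3(iii). ∎

### 4.3 Proof of Lemma 1

Let $t''$ be the disjoint union of $t$ and an edge $u'v'$. It has the same nodes as $t'$. At most $p_tk_{\max}+q_t\ell_{\max}$ edges of $G$ meet a given copy of $t$, so
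$$X^w_{t''}\ge(M-p_tk_{\max}-q_t\ell_{\max})X^w_t.\tag{6}$$
It therefore suffices to prove
$$\mathbb EX^w_{t''}-\mathbb EX^w_{t'}\le\bigl((d_u-1)\ell_{\max}+(e_v-1)k_{\max}\bigr)\mathbb EX^w_t.\tag{7}$$

**Decomposition.** Let $\psi$ range over the injective, side-preserving placements of the nodes of $t$ other than $u$ and $v$. Let $\omega$ be the product of their weights and of the indicator that all edges of $t-\{u,v\}$ are present in $G$. Let $L$ be the image of the neighbours of $u$ other than $v$, and $\tilde L$ the image of the neighbours of $v$ other than $u$. Put
$$\alpha_x=w_u(k_x)\prod_{y\in L}G_{xy},\qquad\beta_y=w_v(\ell_y)\prod_{x\in\tilde L}G_{xy}.$$
With $i,i',j,j'$ ranging outside the image of $\psi$, we have
$$X_t^w=\sum_\psi\omega\sum_{i,j}G_{ij}\alpha_i\beta_j,$$
$$X^w_{t''}-X^w_{t'}=\sum_\psi\omega\sum_{i<i'}\sum_{j<j'}A\,(\alpha_i-\alpha_{i'})(\beta_j-\beta_{j'}).\tag{8}$$

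**One term.** Fix a term of (8), and write $\mathbb E_{\mathcal F}$ for the conditional expectation associated with its block. The factor $\omega$ is $\mathcal F$-measurable. By Lemma 3, the conditional mean of the term is $-\omega\mathbf 1_{\mathcal T}D\tilde D$, where
$$D=\mathbb E_{\mathcal F}[\chi(\alpha_i-\alpha_{i'})],\qquad\tilde D=\mathbb E_{\mathcal F}[\tilde\chi(\beta_j-\beta_{j'})].$$
Let $z\le d_u-1$ be the number of columns of $L$ that are private for $i,i'$. On $\mathcal T$ we have $z<\sigma$. We claim that
$$-\frac z{\sigma-z}\,\mathbb E_{\mathcal F}(\alpha_i+\alpha_{i'})\le D\le\mathbb E_{\mathcal F}\alpha_{i^*},\tag{9}$$
where $i^*$ is the full row. The upper bound holds because $\chi(\alpha_i-\alpha_{i'})\le\alpha_{i^*}$.

For the lower bound, we may assume that each column of $L$ is adjacent to $i$ or $i'$, since otherwise $\alpha_i=\alpha_{i'}=0$. Then $\alpha_i$ is $w_u(k_i)$ times the indicator that $i$ holds $z$ specified tokens. On that event, $i$ holds $k_i-k_{i'}-z$ more of the remaining $\sigma-z$ tokens than $i'$ does. Hence
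$$\mathbb E_{\mathcal F}[\chi\alpha_i]=\frac{k_i-k_{i'}-z}{\sigma-z}\,\mathbb E_{\mathcal F}\alpha_i.$$
Adding the symmetric identity for $-\chi\alpha_{i'}$ gives
$$(\sigma-z)D=(k_i-k_{i'})\,\mathbb E_{\mathcal F}(\alpha_i-\alpha_{i'})-z\,\mathbb E_{\mathcal F}(\alpha_i+\alpha_{i'}).$$
Now $\mathbb E_{\mathcal F}\alpha_i=w_u(k_i)(\kappa_i)_z/(\sigma)_z$ and $\kappa_i-\kappa_{i'}=k_i-k_{i'}$. So the first term on the right is nonnegative, which proves (9).

The same bounds hold for $\tilde D$, with $\tilde z$, $\tilde\sigma$ and the full column $j^*$. We have $-D\tilde D\le D_-\tilde D_++D_+\tilde D_-$. By the independence in Lemma 3(ii), the mean of our term is therefore at most
$$\mathbb E\left[\omega\mathbf 1_{\mathcal T}\left(\frac z{\sigma-z}(\alpha_i+\alpha_{i'})\beta_{j^*}+\frac{\tilde z}{\tilde\sigma-\tilde z}\,\alpha_{i^*}(\beta_j+\beta_{j'})\right)\right].\tag{10}$$

**Summation.** Fix $G$ and $\psi$, and sum the first part of (10) over the blocks. A block with three ones consists of two rows, a column adjacent to both, which we now call $j$, and a private column $j'$. Since $j'\notin L$, there are at most $\sigma-z$ choices for $j'$, and this cancels the denominator. The sum is thus at most
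$$(d_u-1)\,\omega\sum_{i,j}G_{ij}\alpha_i\beta_j\sum_{i'\ne i}G_{i'j}\le(d_u-1)\ell_{\max}\,\omega\sum_{i,j}G_{ij}\alpha_i\beta_j.$$
Summing over $\psi$ gives $(d_u-1)\ell_{\max}X_t^w$. The second part of (10) is symmetric, and (7) follows. ∎

### 4.4 Proofs of Theorems 1 and 3

**Theorem 1.** Cut the $d_+$ original edges of $s$ in turn. Each intermediate motif has $p_t,q_t\le2d_+$ and degrees at most $d_+$, so the factor in Lemma 1 is at least $M-3d_+\Delta$. The final motif is a disjoint union of stars, one centred at each node of $s$. Dropping the requirement that the stars be disjoint bounds its weighted count by
$$\prod_uS_{d_u}\mu_{d_u}(w_u)\prod_vT_{e_v}\nu_{e_v}(w_v).$$
This proves the weighted bound, and hence the unweighted one. The last assertion follows from (1). ∎

**Theorem 3.** A block now consists of two disjoint pairs $\{i,i'\}$ and $\{j,j'\}$. Let $\mathcal F$ record:

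- all edges that avoid these four nodes;
- the entries $G_{ii'}$ and $G_{jj'}$;
- the sums $G_{iy}+G_{i'y}$ and $G_{jy}+G_{j'y}$ for every other node $y$.

A node outside $\{i,i'\}$ is private for $i,i'$ if it is adjacent to exactly one of them. Given $\mathcal F$, the degree constraints at $i,i'$ and at $j,j'$ again involve separate tokens, so Lemma 3 holds as stated. The proof of (7) then applies, with the constant $(d_u+d_v-2)k_{\max}\le d_+k_{\max}$.

Each intermediate motif has at most $4d_+$ nodes, so a copy of it meets at most $8d_+k_{\max}$ of the $M$ oriented edges. This replaces (6). Each cut thus multiplies the mean count by at least $M-9d_+k_{\max}$, and the final union of stars has at most $\prod_uS_{d_u}$ embeddings. ∎

### 4.5 Proof of Theorem 2: necessity

By (1), we may work with $\mathbb EX_s/B_s$. Its upper limit is at most 1 by Theorem 1, so the last assertion of Theorem 2 follows from the equivalence.

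**Quantiles.** When an inner edge $uv$ is fixed, we write $d=d_u$, $e=e_v$ and $\Theta=\Theta_{uv}$, and take $a,b$ from (2). For $\gamma\in(0,1)$, let $\theta$ and $\tilde\theta$ be the largest integers such that $\mu_d(k\ge\theta)\ge\gamma$ and $\nu_e(\ell\ge\tilde\theta)\ge\gamma$. Then
$$\mathbb P(\Theta\ge\theta\tilde\theta/M)\ge\gamma^2,\qquad\mathbb P(\Theta>\theta\tilde\theta/M)\le2\gamma.\tag{11}$$

Assume that $\mathbb EX_s/B_s\to1$. By Lemma 1, $\liminf\mathbb EX_t/B_t\ge1$ for every $t$ obtained from $s$ by cuts.

**Condition (C1).** Cut all inner edges. Then $t$ is a union of stars centred at the inner nodes, and $X_t/B_t$ is at most the probability in (C1). Hence (C1) holds.

**Condition (C2).** Cut all inner edges except $uv$. Then $t$ is a union of stars and one double star, so (4) gives $\mathcal D(a,b)\to0$. Fix $\gamma$ and put
$$f=\bigl(a-(1-\gamma)a(\theta)\bigr)_+,\qquad\tilde f=\bigl(b-(1-\gamma)b(\tilde\theta)\bigr)_+.$$
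These functions are nondecreasing, and their increments are at most those of $a$ and $b$. By (3), $\mathcal D(f,\tilde f)\to0$.

Since $f\ge\gamma a$ on $\{k\ge\theta\}$, we have $\mu_1(f)\ge\gamma^2$. Since $a(k)/k$ is nondecreasing, $f(k)>0$ implies $k>(1-\gamma)\theta$. The same holds for $\tilde f$. Let $I$ and $J$ be independent, with laws proportional to $f\mu_1$ and $\tilde f\nu_1$. By the definition of $\mathcal D$,
$$\mathcal D(f,\tilde f)=\mu_1(f)\nu_1(\tilde f)\left(1-\mathbb E\frac{MP_{IJ}}{k_I\ell_J}\right).$$
Therefore
$$1\ge\mathbb EP_{IJ}\ge(1-o(1))(1-\gamma)^2\,\theta\tilde\theta/M.\tag{12}$$
As $\gamma$ is arbitrary, (11) and (12) give (C2).

**Condition (C3).** Suppose that, along a subsequence, all three factors in (C3) are at least $\delta>0$. Take $\gamma=\delta/8$ and keep $f,\tilde f,I,J$ as above. Below, $c$ denotes positive constants that depend only on $\delta$ and $s$.

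By (11), $\delta\le2\gamma+\theta\tilde\theta/M$, so $\theta\tilde\theta\ge cM$. Since $\Delta=o(M)$, both $\theta$ and $\tilde\theta$ tend to infinity. By (12), $\mathbb EP_{IJ}\ge c$.

Let $R=\{i:a_i\le1\}$ and $C=\{j:b_j\le1\}$. We have
$$\mu_1((1-a)_+)=\mu_1((a-1)_+)=\|\mu_d-\mu_1\|\ge\delta.$$
So $\mu_1(R)\ge\delta$, and similarly $\nu_1(C)\ge\delta$. It also follows that $\mu_d(a>1+\delta/2)\ge\delta/2>\mu_d(k>\theta)$, whence $a(\theta)>1+\delta/2$. Thus $a\ge1+\delta/4$ on the support of $f$.

The degrees on this support tend to infinity uniformly. By (2), it follows that
$$k_i-k_{i'}\ge ck_i\ge c\,\sigma_{ii'}/2\qquad\text{whenever }f_i>0,\ i'\in R.\tag{13}$$
Moreover, $f$ vanishes on $R$. The same statements hold for columns.

Put $Y_x=|N(x)\cap C|$ and $\tilde Y_y=|N(y)\cap R|$. In (3), keep only the blocks with $f_i>0$, $i'\in R$, $\tilde f_j>0$ and $j'\in C$. Using $\mathbf 1_{\mathcal T}\ge G_{ij}G_{i'j}(G_{ij'}-G_{i'j'})$, we obtain
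$$\mathcal D(f,\tilde f)\ge\frac c{M^2}\sum_{i,j}f_i\tilde f_j\,\mathbb EZ_{ij},\qquad Z_{ij}=G_{ij}\sum_{i'\in R}G_{i'j}(Y_i-Y_{i'}).\tag{14}$$

Let $\zeta_x=\mathbb EY_x/k_x$ and $\tilde\zeta_y=\mathbb E\tilde Y_y/\ell_y$. If $k_x\ge k_{x'}$, Lemma 3(iii) gives
$$k_xk_{x'}(\zeta_x-\zeta_{x'})=\sum_{y\notin C}\sum_{y'\in C}\mathbb E(G_{xy'}G_{x'y}-G_{xy}G_{x'y'})\ge0.$$
So $\zeta$ is a nondecreasing function of the degree, and $\mathbb E\zeta_I\ge\mu_1(\zeta)=\nu_1(C)\ge\delta$. The same holds for $\tilde\zeta$.

For the indices kept in (14), this monotonicity and (13) give $\mathbb EY_i-\mathbb EY_{i'}\ge ck_i\zeta_i$. By Lemma 4,
$$\mathbb E|Y_i-\mathbb EY_i|\le\sqrt{k_i},\qquad\mathbb E|\tilde Y_j-\mathbb E\tilde Y_j|\le\sqrt{\ell_j}.$$
Since $j\notin C$, negative association in row $i'$ also gives
$$\mathbb E\bigl[G_{i'j}(Y_{i'}-\mathbb EY_{i'})_+\bigr]\le P_{i'j}\sqrt{k_i}.$$
Combining these bounds, uniformly over the supports of $f$ and $\tilde f$,
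$$\mathbb EZ_{ij}\ge ck_i\zeta_i\,\mathbb E[G_{ij}\tilde Y_j]-2\ell_j\sqrt{k_i}\ge k_i\ell_j\bigl(c\,\zeta_i\tilde\zeta_jP_{ij}-o(1)\bigr).$$

The quantities $\zeta_I$, $\tilde\zeta_J$ and $P_{IJ}$ are nonnegative nondecreasing functions of the independent variables $k_I$ and $\ell_J$. By Harris' inequality, the mean of their product is at least $\delta^2\,\mathbb EP_{IJ}\ge c$. Then (14) gives $\mathcal D(f,\tilde f)\ge c-o(1)$, a contradiction. ∎

### 4.6 Proof of Theorem 2: sufficiency

Assume (C1)–(C3). We may pass to subsequences freely.

Let $\pi$ be the joint law of the $I_u$ and $J_v$. It is a law on placements $\xi$ of the inner nodes. Consider a motif $t$ obtained from $s$ by cutting inner edges; it has the same inner nodes as $s$, with the same degrees. Define $\pi_t(\xi)$ as the mean number of embeddings of $t$ that extend $\xi$, divided by $B_t$.

Call $t$ *accurate* if $\sum_\xi|\pi_t(\xi)-\pi(\xi)|\to0$. By Theorem 1, the total mass of $\pi_t$ is at most $1+o(1)$, so it is enough that $\sum_\xi(\pi(\xi)-\pi_t(\xi))_+\to0$. We prove that every such $t$ is accurate, by induction on the number of uncut inner edges. The case $t=s$ gives $\mathbb EX_s/B_s\to1$.

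#### 4.6.1 Unions of stars

Suppose that all inner edges are cut. Exactly $\pi(\xi)B_t$ maps extend $\xi$ and embed each star separately. We show that the mean total number of non-injective ones is $o(B_t)$.

Maps with two equal centres are handled by (C1). In any other non-injective map, two stars with distinct centres overlap. Their union is a copy of a motif $t_0$ of one of two kinds.

- The centres are on the same side, say the top, with degrees $d,d'$, and the stars share $z\ge1$ leaves. Then $B_{t_0}=S_dS_{d'}(T_2/M^2)^z\le S_dS_{d'}\Delta/M$.
- The centres are on opposite sides, with degrees $d,e$. Then $t_0$ is a double star with degrees $(d,e)$, $(d+1,e)$ or $(d,e+1)$, and $B_{t_0}\le S_dT_e\Delta/M$.

The other stars have deterministic counts, so Theorem 1 applied to $t_0$ gives the claim.

#### 4.6.2 Undoing one cut

Let $t'$ be obtained from $t$ by cutting an inner edge $uv$, and suppose that $t'$ is accurate. Define $t''$ as in Section 4.3. For a placement $\psi$ of their common nodes, let $\mathcal E'_\psi$ and $\mathcal E''_\psi$ be the events that $\psi$ embeds $t'$ and $t''$.

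An embedding of $t$ has at most $M$ extensions to $t''$, and $B_{t'}=MB_t$. Hence $t$ is accurate as soon as
$$\sum_\psi\bigl(\mathbb P(\mathcal E'_\psi)-\mathbb P(\mathcal E''_\psi)\bigr)_+=o(B_{t'}).\tag{15}$$

Let $\mathbb Q$ be the uniform law on pairs $(G,\psi)$ such that $\psi$ embeds $t'$ in $G$. Write $i,j,i',j'$ for the images of $u,v,u',v'$. Since $t'$ is accurate, $\mathbb EX_{t'}\sim B_{t'}$, and the law of $(i,j)$ under $\mathbb Q$ is within $o(1)$ of $\mu_d\otimes\nu_e$. The weighted form of Theorem 1 gives, uniformly in $x$,
$$\mathbb Q(k_{i'}>x)\le(1+o(1))\mu_1(k>x),\qquad\mathbb Q(\ell_{j'}>x)\le(1+o(1))\nu_1(\ell>x).\tag{16}$$

By (C3) and the symmetry between the sides, there are two cases to treat. Either $\Theta\to0$ in probability, or $\|\mu_d-\mu_1\|\to0$ while $\mathbb E\min(1,\Theta)$ stays bounded away from zero.

#### 4.6.3 The sparse case

Suppose that $\Theta\to0$ in probability. By (11), we can let $\gamma\to0$ so slowly that $\theta\tilde\theta=o(M)$. Call a row *light* if its degree is at most $\theta$, and a column light if its degree is at most $\tilde\theta$. By stochastic domination, at least $(1-2\gamma)M$ edges have two light ends. By accuracy and (16), the nodes $i,j,i',j'$ are all light with $\mathbb Q$-probability tending to 1.

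Fix $\psi$ for which they are light, and let $xy$ be $ij$ or $i'j'$. We use McKay's switching. In a matrix of $\mathcal E'_\psi$ with $G_{xy}=1$, choose an edge $x_1y_1$ with light ends, outside $\psi(t')$, such that $G_{xy_1}=G_{x_1y}=0$. There are at least $(1-2\gamma)M-2\theta\tilde\theta-O(1)$ choices.

Replacing $xy,x_1y_1$ by $xy_1,x_1y$ gives another matrix of $\mathcal E'_\psi$, and each matrix arises at most $\theta\tilde\theta$ times. Hence $\mathbb P(G_{xy}=1\mid\mathcal E'_\psi)=o(1)$ uniformly, and $\mathbb Q(G_{ij}=G_{i'j'}=0)\to1$.

On this last event, replacing $ij',i'j$ by $ij,i'j'$ is an injection into $\mathcal E''_\psi$. This proves (15).

#### 4.6.4 The regular case

Suppose now that $\|\mu_d-\mu_1\|\to0$ and that $\mathbb E\min(1,\Theta)$ is bounded away from zero. Then $a\to1$ in probability under both $\mu_1$ and $\mu_d$. Since $\Theta\le k_{I_u}\Delta/M$, some rows with $a=1+o(1)$ have degree tending to infinity. So $K=(S_d/M)^{1/(d-1)}\to\infty$. For some $\eta\to0$, the set
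$$R=\{x:|k_x-K|\le\eta K\}$$
then has mass tending to 1 under both laws. Its size satisfies $r=|R|\sim M/K\to\infty$, and (C2) gives
$$\ell_{J_v}\le(1+o_{\mathbb P}(1))\,r.\tag{17}$$
Put $H=\sum_y\min(\ell_y,(r-\ell_y)_+)$. We may assume that either $H=o(M)$, or $H\ge\delta M$ for a fixed $\delta>0$.

**Nearly complete networks: $H=o(M)$.** Here we prove directly that $t$ is accurate. Let $C=\{y:\ell_y>(1-\varepsilon)r\}$. A column $y$ outside $C$ contributes at least $\varepsilon\ell_y$ to $H$, so $\nu_1(C)\to1$ if $\varepsilon\to0$ slowly enough.

The block $R\times C$ has at most $M/(1-\varepsilon)$ cells and always contains $(1-o(1))M$ ones. In particular $r|C|\sim M$, so $\mu_1$ and $\nu_1$ are within $o(1)$ of the uniform laws on $R$ and $C$. The mean of $P_{xy}$ under $\mu_1\otimes\nu_1$ therefore tends to 1.

Draw $\xi\sim\pi$ independently of $G$. By (C1), Lemma 2 and stochastic domination, with probability tending to 1 the map $\xi$ is injective and sends all inner edges of $t$ to edges of $G$. Moreover, the degrees of all its values tend to infinity in probability.

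Let $W(\xi)$ be the product, over the leaves of $t$, of the degree of the image of the leaf's neighbour. Then $\xi$ has at least $(1-o_{\mathbb P}(1))W(\xi)$ extensions to an embedding. On the other hand, (C2) gives
$$B_t\pi(\xi)\le W(\xi)\prod_{u_1v_1\text{ inner in }t}\Theta_{u_1v_1}\le(1+o_{\mathbb P}(1))W(\xi).$$
Let $Z$ be the number of extensions divided by $B_t\pi(\xi)$. Then $\sum_\xi(\pi(\xi)-\pi_t(\xi))_+\le\mathbb E(1-Z)_+\to0$, so $t$ is accurate.

**Other networks: $H\ge\delta M$.** We prove (15) in three steps.

*Step 1: $\mathbb Q(i,i'\in R)\to1$.* For $i$, this follows from accuracy. For $i'$, by (16) we need only exclude $R^-=\{x:k_x<(1-\eta)K\}$.

Let $\psi_0$ place all nodes of $t'$ except $u'$, and let $\mathcal E_0$ be the event that it embeds $t'-u'$. For $x\in R^-$ and $x_1\in R$ outside its image, (5) gives
$$\mathbb P(\mathcal E_0,\,G_{xj}=1,\,G_{x_1j}=0)\le\frac{k_x}{(1-\eta)K}\,\mathbb P(\mathcal E_0,\,G_{x_1j}=1).$$
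Sum over $x$, $x_1$ and $\psi_0$, and divide by $\mathbb EX_{t'}$. Since $\sum_{x\in R^-}k_x=o(M)$, we get
$$\mathbb E_{\mathbb Q}\bigl[\mathbf 1\{i'\in R^-\}\,|R\setminus N(j)|\bigr]=o(r).$$
For fixed $\varepsilon>0$, it follows that $\mathbb Q(i'\in R^-,\ |R\setminus N(j)|\ge\varepsilon r)\to0$.

By (17), it remains to consider the case $|R\setminus N(j)|<\varepsilon r$ and $\ell_j\le(1+\varepsilon)r$. Then $j$ has at least $(1-\varepsilon)r$ neighbours, of which at most $2\varepsilon r$ lie outside $R$. Given $(G,\psi_0)$, the node $i'$ is uniform among the neighbours of $j$ not used by $\psi_0$. It thus falls outside $R$ with probability at most $2\varepsilon/(1-\varepsilon)+o(1)$. Letting $\varepsilon\to0$ completes the step.

*Step 2: $\mathbb Q(\sigma_{ii'}\ge\delta K/5)\to1$.* Write $\ell_y^R=|N(y)\cap R|$, so that $\sum_y(\ell_y-\ell_y^R)=o(M)$. In every matrix,
$$\sum_{x\in R}\sigma_{i'x}\ge\sum_y\min(\ell_y^R,\,r-\ell_y^R)\ge H-o(M)\ge(\delta-o(1))Kr.$$
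If $i'\in R$, each term on the left is at most $3K$. So at least $\delta r/7$ rows $x\in R$ outside the image of $\psi$ satisfy $\sigma_{i'x}\ge\delta K/2$.

Fix $\psi$ with $i'\in R$, and fix $x\in R$ outside its image. Condition on $\mathcal E'_\psi$ and on all rows except $i'$ and $x$, and suppose that $\sigma=\sigma_{i'x}\ge\delta K/2$. The only constraint that $\mathcal E'_\psi$ puts on these two rows is $G_{i'j}=1$.

By Lemma 2, row $i'$ owns a uniform subset, of size $(1/2+o(1))\sigma$, of the private columns other than $j$. The number of these columns in which it disagrees with the fixed row $i$ has mean $(1/2+o(1))\sigma$ and variance $O(\sigma)$. Chebyshev's inequality gives, uniformly,
$$\mathbb P\bigl(\sigma_{ii'}<\delta K/5,\ \sigma_{i'x}\ge\delta K/2\mid\mathcal E'_\psi\bigr)=o(1).$$
Sum over $x$ and divide by $\delta r/7$. Together with Step 1, this completes the step.

*Step 3: conclusion.* Fix $\psi$ with $i,i'\in R$. Condition on all other rows, and suppose that $\sigma_{ii'}\ge\delta K/5$. The events $\mathcal E'_\psi$ and $\mathcal E''_\psi$ impose the same conditions on the other rows. Each also requires every one of the same $d+1$ columns to be adjacent to a prescribed row among $i,i'$.

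Let $z$ of these columns be private. We have $\sigma_{ii'}\to\infty$ and $|k_i-k_{i'}|=o(\sigma_{ii'})$. By Lemma 2, the two conditional probabilities are either both zero or both $(1+o(1))2^{-z}$, uniformly. By Steps 1 and 2, the configurations left out have $\mathbb Q$-probability $o(1)$. This proves (15) and completes the induction. ∎

### 4.7 Proof of Corollary 1

We have $\Delta/M=O(1/m+1/n)$ and $S_d\sim m(n\rho)^d\int g^d$. Thus $\max_i\mu_d(i)=O(1/m)$, and similarly for columns, which gives (C1). Moreover,
$$\|\mu_d-\mu_1\|\to\frac12\int\left|\frac{g^d}{\int g^d}-g\right|.$$
For $d\ge2$, this limit vanishes exactly when $g$ is constant. The same holds for $h$. Finally, $\Theta_{uv}$ converges in law to $\rho_\infty g(U')h(V')$, where $U'$ and $V'$ are independent with densities proportional to $g^{d_u}$ and $h^{e_v}$.

If $\rho_\infty=0$, then (C2) and (C3) hold. If $g$ is constant, then (C3) holds, and so does (C2), because $\Theta_{uv}=(1+o_{\mathbb P}(1))\ell_{J_v}/m$ and $\ell_{J_v}\le m$. The case of constant $h$ is symmetric.

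In all other cases, (C3) fails along every subsequence, since a connected non-star motif has an inner edge. Theorems 1 and 2 then give $\limsup\mathbb EF_s/\overline F_s<1$. ∎
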